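\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\fxt}[2]{\lceil#1\rfloor^{#2}}

\begin{document}

\title{Quadratic Order Bounds for Continuous Estimators and\\ Model Reference Controllers of Time-Varying Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article bounds from below the number of states needed to estimate $\theta\in\R^n$ from $y=\varphi(t)^\top\theta$, where $\dot\theta=A(t)\theta$ and the bounded signals $A$, $\varphi$ are measured online and uniformly exciting. The bounds apply to every causal estimator that serves a whole class of such signals and whose state depends continuously on its inputs. Non-Lipschitz fixed-time laws are included. For constant parameters, exact convergence within $q$ excitation windows requires more than $n^2/(16q)$ states. If an arbitrarily small drift $A$ is admitted, finite-time convergence requires at least $n^2/8$ states, however long the settling time. Both bounds hold already for well-conditioned excitation. If the drift and the conditioning may be polynomially large in $n$, even a bounded error requires $\lfloor (n-1)^2/4\rfloor$ states. A classical Gramian filter is exact in fixed time with $n(n+3)/2$ states, so in the last case its order is optimal within a factor $2+o(1)$. With a loss of $n$ states, the last two bounds carry over to output-feedback model reference control, even of fully actuated plants.
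\end{abstract}

\section{Introduction}

Indirect model reference adaptive control (MRAC) is built around an online estimator. With $n$ constant parameters and a persistently exciting (PE) regressor, the gradient law has $n$ states and converges exponentially \cite{anderson}. Stronger guarantees are usually obtained by storing a matrix. Examples are regressor extension \cite{kreisselmeier}, the data stack of concurrent learning \cite{chowdhary}, and the filters used under initial excitation \cite{roy}.

The same holds for the finite-time and fixed-time (FxT) estimators of \cite{wang,saoud}, where FxT means that the settling time is bounded independently of the initial error \cite{polyakov}. Paul, Nath, Kar, Efimov and Ushirobira \cite{paul} point to the memory cost of concurrent learning and propose an FxT MRAC scheme in its place. Their update law is nevertheless driven by a filtered Gram matrix, and they leave output feedback and time-varying plants for future work. In that setting the standard tools, the Kalman--Bucy filter \cite{kalman} and its variants with forgetting \cite{bornard}, again propagate a matrix. It is natural to ask whether some other design could manage with far fewer states.

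Existing negative results do not answer this question. Rueda-Escobedo and Moreno \cite{rueda} showed that PE does not guarantee finite-time convergence of their fractional-power gradient law in the vector case, but this concerns one algorithm. Memory lower bounds are known for parity learning \cite{raz} and for linear regression \cite{sharan,dagan,openai}. They count bits, whereas a single real state can hold arbitrarily many. Real registers can be counted by the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{devore}, and we borrow that idea. By itself it only yields two candidates that the estimator confuses at one instant, and the next excitation window separates them. The difficulty is to keep the estimator confused although every window determines the unknown vector.

In this article we overcome the difficulty by maintaining a simplex of candidates. Measurements orthogonal to the simplex do not distinguish its vertices. Its position has quadratically many degrees of freedom, so an estimator of low order must confuse different positions, and this supplies new vertices. The argument uses only continuity of the estimator's state in its inputs, which matters because FxT laws are not smooth. The main contributions are as follows:
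\begin{itemize}
\item For constant parameters, exact convergence within $q$ excitation windows requires more than $n^2/(16q)$ states. With an arbitrarily small measured drift, finite-time convergence requires $n^2/8$ states, with no restriction on the settling time. Both results hold at an excitation level within a factor $16$ of the best that PE allows (Theorems~\ref{th:const} and~\ref{th:small}).
\item When the drift and the conditioning may be polynomially large in $n$, every continuous estimator with fewer than $\lfloor(n-1)^2/4\rfloor$ states has an unbounded error on some noise-free trajectory (Theorem~\ref{th:main}). The order of the Kalman--Bucy filter is therefore optimal on this class within a factor $2+o(1)$.
\item The bounds are transferred to continuous model reference controllers. For fully actuated time-varying plants with one output they are matched, up to a constant factor, by an FxT design (Corollary~\ref{cor:mrac} and Theorem~\ref{th:track}).
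\end{itemize}

Section~\ref{sec:prelim} gives the tools and the problem. Section~\ref{sec:ident} treats estimation and Section~\ref{sec:track} treats tracking. Section~\ref{sec:comp} compares the bounds, and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

\emph{Notation:} The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum over time. The standard basis of $\R^n$ is $b_1,\dots,b_n$, and $\Pi_V$ is the orthogonal projector onto a subspace $V$. The \emph{direction space} of a set is the span of the differences of its points. The vector $\fxt{v}{a}$ has entries $|v_i|^a\operatorname{sgn}v_i$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Preliminaries}

A \emph{compactum} is a nonempty compact subset of a Euclidean space. We write $\dim X$ for its cohomological dimension with coefficients in the field $\mathbb Z/2$. This is a nonnegative integer and a topological invariant. Only the following standard properties are used.

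\begin{lemma}[\cite{dranishnikov}]\label{lem:dim}
Let $X$ and $Y$ be compacta.
\begin{enumerate}
\item If $X\subset Y$, then $\dim X\le\dim Y$. A closed ball of $\R^k$ has dimension $k$.
\item If $X$ is a countable union of compacta of dimension at most $k$, then $\dim X\le k$.
\item $\dim(X\times Y)=\dim X+\dim Y$.
\item Every continuous map $X\to\R^m$ has a fiber of dimension at least $\dim X-m$.
\end{enumerate}
\end{lemma}

By the first property, a compactum of dimension at least $k$ contains $k+1$ affinely independent points. A subset of a product lies in the product of its projections, so Lemma~\ref{lem:dim} also gives the next statement.

\begin{lemma}\label{lem:proj}
Let $X_1,\dots,X_s$ be compacta of dimension at least $k$, and let $Z:X_1\times\dots\times X_s\to\R^m$ be continuous. Then some fiber of $Z$ has a projection to some $X_i$ of dimension at least $k-m/s$.
\end{lemma}

\begin{lemma}[Borsuk--Ulam \cite{matousek}]\label{lem:bu}
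Let $S$ be a sphere centered at the origin of a real normed space of finite dimension greater than $m$. For every continuous $Z:S\to\R^m$ there is $L\in S$ with $Z(L)=Z(-L)$.
\end{lemma}

\subsection{Problem Formulation}

Consider
\begin{equation}\label{eq:sys}
\dot\theta=A(t)\theta,\qquad y=\varphi(t)^\top\theta,\qquad \theta(t)\in\R^n,\quad y(t)\in\R .
\end{equation}
The signals $A$ and $\varphi$ are smooth, with $\|A(t)\|\le\alpha$ and $|\varphi(t)|\le1$. They are measured online together with $y$, and $\theta(0)$ is unknown. Let $\Phi(s,t)$ be the transition matrix, and fix a window length $T>0$.

\begin{definition}
For $\alpha\ge0$ and $\mu>0$, the class $\C(\alpha,\mu)$ consists of the pairs $(A,\varphi)$ as above such that
\begin{equation}\label{eq:uco}
\int_t^{t+T}\Phi(s,t)^\top\varphi(s)\varphi(s)^\top\Phi(s,t)\,ds\ \ge\ \mu I_n\qquad\text{for all }t\ge0 .
\end{equation}
\end{definition}

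For $\alpha=0$, the vector $\theta$ is a constant parameter and \eqref{eq:uco} is the PE condition. Taking traces shows that it can then hold only if $\mu\le T/n$. For $\alpha>0$, the vector $\theta$ is a drifting parameter or the state of a time-varying plant, and \eqref{eq:uco} is uniform complete observability.

\begin{definition}\label{def:est}
An \emph{estimator of order $m$} assigns to every trajectory of \eqref{eq:sys} a state $z(t)\in\R^m$, with $z(0)$ fixed, such that $z(t)$ is determined by $s$, $t$, $z(s)$ and the restriction of $(A,\varphi,y)$ to $[s,t]$ whenever $s\le t$. Its estimate $\hat\theta(t)$ is an arbitrary function of $(t,z(t),A(t),\varphi(t),y(t))$.

The estimator is \emph{continuous} if, for fixed $s$, $t$ and $z(s)$, the state $z(t)$ depends continuously on that restriction in the uniform norm. Only restrictions of trajectories that lead to $z(s)$ are considered.
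\end{definition}

Every differential equation
\begin{equation}\label{eq:ode}
\dot z=f(t,z,A,\varphi,y)
\end{equation}
with continuous $f$, whose solutions from $z(0)$ are unique and complete in forward time, is a continuous estimator. This follows from the theorem on continuous dependence \cite[Chapter~II]{hartman}. Fractional-power laws of the kind used in \cite{paul} qualify, since they are gradient flows of convex functions driven by linear filters. Sampled algorithms with continuous updates at fixed times also qualify. Delay lines and discontinuous resets are not covered. Some condition such as continuity is needed, since otherwise one real number could encode the whole past.

Our objective is to find the least order of a continuous estimator that works for \emph{every} pair in $\C(\alpha,\mu)$ and every $\theta(0)$. The designer may use $n$, $T$, $\alpha$, $\mu$ and a clock, but does not know the signals $A$ and $\varphi$ in advance.

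\section{The Order Required for Identification}\label{sec:ident}

We first recall what a matrix achieves. Put $\lambda=2\alpha+1/T$ and consider
\begin{equation}\label{eq:filter}
\begin{aligned}
\dot M&=-\lambda M-A^\top M-MA+\varphi\varphi^\top, & M(0)&=0,\\
\dot H&=-\lambda H-A^\top H+\varphi y, & H(0)&=0 .
\end{aligned}
\end{equation}
This is the information form of the observer in \cite{bornard}. For $A=0$ it is the filter pair of \cite{kreisselmeier} used in \cite{paul}. Set $\hat\theta=M_*^{-1}H$, where $M_*$ is obtained from $M$ by raising every eigenvalue below $\mu_*=\mu e^{-4\alpha T-1}$ to $\mu_*$. Since $M$ is symmetric, the order is $n(n+3)/2$, the same as that of the Kalman--Bucy filter. The following fact is standard.

\begin{proposition}\label{prop:upper}
Let $(A,\varphi)\in\C(\alpha,\mu)$, and let \eqref{eq:sys} be perturbed to $\dot\theta=A\theta+\delta_1$, $y=\varphi^\top\theta+\delta_2$. Then \eqref{eq:filter} satisfies
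\[
|\hat\theta(t)-\theta(t)|\le\frac{T}{\mu_*}\bigl(T\|\delta_1\|_\infty+\|\delta_2\|_\infty\bigr)\qquad\text{for all }t\ge T .
\]
\end{proposition}

The lower bounds below use no disturbances. Their proofs are given in the Appendix. The first concerns constant parameters.

\begin{theorem}\label{th:const}
Let $q\ge1$ be an integer and $0<\mu\le T/(16n)$. For every continuous estimator of order
\[
m\le\frac{n^2}{16q}
\]
there are two trajectories of class $\C(0,\mu)$ that have different parameters, the same state $z(qT)$, the same estimate $\hat\theta(qT)$, and the same regressor on $[qT,\infty)$. In particular, the estimator does not have settling time $qT$ on $\C(0,\mu)$.
\end{theorem}

The dependence on the settling time disappears as soon as any drift is admitted.

\begin{theorem}\label{th:small}
Let $n\ge2$, $\alpha>0$, $\varepsilon>0$ and $0<\mu\le T/(16n)$. For every continuous estimator of order
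\[
m<\frac{n^2}{8}
\]
there are $\theta(0)$ and $(A,\varphi)\in\C(\alpha,\mu)$, with $\int_0^\infty\|A\|\,dt\le\varepsilon$, such that $\hat\theta(kT/3)\ne\theta(kT/3)$ for every integer $k\ge0$.
\end{theorem}

For small enough $\alpha$, the law $\dot{\hat\theta}=A\hat\theta+\varphi(y-\varphi^\top\hat\theta)$ converges exponentially, by \cite{anderson} and the robustness of exponential stability. In that range, Theorem~\ref{th:small} separates exponential convergence, which $n$ states provide, from finite-time convergence. Our main result shows that for larger drift no form of convergence is available at subquadratic order.

\begin{theorem}\label{th:main}
Let $n\ge3$, $\alpha T\ge30n^{3/2}$ and $0<\mu\le T/(1000n^6)$. For every continuous estimator of order
\[
m<\Bigl\lfloor\frac{(n-1)^2}{4}\Bigr\rfloor
\]
there are a unit vector $\theta(0)$, a pair $(A,\varphi)\in\C(\alpha,\mu)$ and times $\tau_l\to\infty$ such that
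\[
|\theta(\tau_l)|=e^{\tau_l/T},\qquad |\hat\theta(\tau_l)-\theta(\tau_l)|\ge\frac{1}{\sqrt2}\,|\theta(\tau_l)| .
\]
\end{theorem}

At the times $\tau_l$ the error thus grows exponentially, and it is at least $1/\sqrt2$ times the error of the trivial estimate $\hat\theta=0$.

\section{The Order Required for Tracking}\label{sec:track}

Let $x_m$ be the state of a reference model driven by a given continuous input. We treat $x_m$ and $\dot x_m$ as known functions of time, so the reference model does not count toward the order.

Consider first the matched MRAC model with a measured exogenous regressor and a constant unknown $\theta\in\R^n$:
\begin{equation}\label{eq:mrac}
\dot x=A_mx+B\bigl(u+\varphi(t)^\top\theta\bigr),\qquad x\in\R^\nu,\quad 0\ne B\in\R^\nu .
\end{equation}

\begin{corollary}\label{cor:mrac}
Let $q$ and $\mu$ be as in Theorem~\ref{th:const}, and fix $x(0)$ and $z(0)$. Let $\dot z=f(t,z,\varphi,x)$, $u=g(t,z,\varphi,x)$ be a controller of order $m$ with continuous $f$ and $g$. Assume that the controller equation and the closed loop have unique solutions in forward time, and that the closed loop is forward complete. If $x=x_m$ on $[qT,\infty)$ for every $\theta$ and every $(0,\varphi)\in\C(0,\mu)$, then $m+\nu>n^2/(16q)$.
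\end{corollary}

We next turn to output feedback for the time-varying plant
\begin{equation}\label{eq:plant}
\dot x=A(t)x+u,\qquad y=\varphi(t)^\top x,\qquad x,u\in\R^n .
\end{equation}
Full actuation removes every matching condition, and lower bounds for \eqref{eq:plant} also hold with fewer inputs. A \emph{continuous controller of order $m$} is a system
\[
\dot z=f(t,z,A,\varphi,y),\qquad u=g(t,z,A,\varphi,y),\qquad z\in\R^m,
\]
with fixed $z(0)$ and continuous $f$ and $g$, whose closed-loop solutions are unique and complete in forward time.

\begin{theorem}\label{th:track}
Each requirement below is imposed for all $(A,\varphi)\in\C(\alpha,\mu)$ and all $x(0)$.
\begin{enumerate}
\item Let $n,\alpha,\mu$ be as in Theorem~\ref{th:small}. A continuous controller that makes $x-x_m$ vanish after a finite time has order at least $n^2/8-n$.
\item Let $n,\alpha,\mu$ be as in Theorem~\ref{th:main}. A continuous controller that keeps $x-x_m$ bounded has order at least $\lfloor(n-1)^2/4\rfloor-n$.
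\item For all $n,\alpha,\mu$, there is a continuous controller of order $n(n+3)/2$ with $x(t)=x_m(t)$ for $t\ge3T$.
\end{enumerate}
In the first two statements, the settling time and the bound may depend on the trajectory.
\end{theorem}

Taking $x_m=0$, the second statement is a lower bound for output-feedback stabilization.

\section{Comparison of the Bounds}\label{sec:comp}

The table lists the estimation bounds, each under the excitation level of its theorem.

\begin{center}
\begin{tabular}{llcc}
\hline
Drift & Requirement & Necessary order & Value at $n=100$\\
\hline
$\alpha=0$ & exact at time $qT$ & $>n^2/(16q)$ & $313$ for $q=2$\\
any $\alpha>0$ & exact in finite time & $\ge n^2/8$ & $1250$\\
$\alpha T\ge30n^{3/2}$ & bounded error & $\ge\lfloor(n-1)^2/4\rfloor$ & $2450$\\
\hline
\end{tabular}
\end{center}

At $n=100$ the gradient law has $100$ states, while \eqref{eq:filter} has $5150$ and meets all three requirements. In the last row, FxT convergence with a linear disturbance gain costs at most about twice as many states as a merely bounded error.

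These are worst-case statements over $\C(\alpha,\mu)$. They do not exclude savings when the regressor has known additional structure, for example when it is the state of a time-invariant plant, as in \cite{paul}.

\section{Conclusion}\label{sec:concl}

For the time-varying classes studied here, no continuous design of subquadratic order can replace the matrix carried by FxT estimators and Kalman-like observers. This applies to finite-time convergence under arbitrarily small drift, and to boundedness of the error under polynomially large drift and conditioning. Two questions remain open. For constant parameters our bound decreases with the settling time, and we do not know whether the factor $1/q$ can be removed for all continuous estimators. In Theorem~\ref{th:main}, the best coefficient of $n^2$ lies between $1/4$ and $1/2$.

\appendix
\section{Proofs}

\subsection{Test signals}

Fix a smooth $\rho:[0,1]\to[0,1]$ that vanishes near both endpoints and satisfies $\int\rho^2=1/2$. Then $\int\rho\ge1/2$. On a time interval of length $\ell$ we use two kinds of signals.

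A \emph{sweep} of an orthogonal projector $P$ has $A=0$. The interval is divided into $n$ equal parts, and on the $i$th part $\varphi$ equals $Pb_i$ times $\rho$ rescaled to that part. Thus $|\varphi|\le1$ and
\begin{equation}\label{eq:sweep}
\int\varphi\varphi^\top dt=\frac{\ell}{2n}P .
\end{equation}
Vectors whose difference lies in $\ker P$ produce the same output during the sweep.

A \emph{pulse} of a matrix $X$ has $\varphi=0$, and $A$ equals $X/(\ell\int\rho)$ times $\rho$ rescaled to the interval. Its transition matrix is $e^X$, its output is zero, and
\begin{equation}\label{eq:pulse}
\|A\|\le\frac{2\|X\|}{\ell},\qquad\int\|A\|\,dt=\|X\| .
\end{equation}

Concatenations of these signals are smooth. At a junction $A$, $\varphi$ and $y$ vanish, so the estimate there depends only on $t$ and $z(t)$. A \emph{history} is a trajectory of \eqref{eq:sys} up to a junction time.

\subsection{Proof of Theorem~\ref{th:const}}

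Let $d=\lfloor n/4\rfloor$ and $t_k=kT/2$. Each period $[t_{k-1},t_k]$ will carry two sweeps of one projector, each of length $T/4$. For $0\le k\le2q$ we construct a state $z_k$, a compactum $S_k\subset\R^n$ and a $d$-dimensional subspace $V_k$ such that:
\begin{enumerate}
\item[(a)] $\dim S_k\ge n-4km/n$;
\item[(b)] $V_k\perp V_{k-1}$ if $k\ge1$;
\item[(c)] every $\theta\in S_k$ has a history with $z(t_k)=z_k$ whose projectors $P_1,\dots,P_k$ satisfy $\|P_i-(I_n-\Pi_{V_i})\|\le1/4$.
\end{enumerate}
The projectors in (c) may depend on $\theta$. By the assumption on $m$, property (a) gives $\dim S_k\ge n/2\ge2d$. Start with $z_0=z(0)$, a closed ball $S_0$, and any $V_0$.

Suppose that stage $k<2q$ is complete, and put $D=\dim S_k$. Let $S^\circ$ be the closed set of points of $S_k$ all of whose compact neighborhoods in $S_k$ have dimension $D$. The rest of $S_k$ is covered by countably many compacta in $S_k$ of smaller dimension. Hence $\dim S^\circ=D$ by Lemma~\ref{lem:dim}.

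The map $\Pi_{V_k}$, restricted to $S^\circ$, has a fiber of dimension at least $D-d\ge d$. Choose $d+1$ affinely independent points in this fiber, and let $V_{k+1}$ be their direction space. Then $V_{k+1}\perp V_k$.

Take compact neighborhoods $X_0,\dots,X_d$ of these points in $S_k$. Each has dimension $D$. For $\sigma=(\theta^0,\dots,\theta^d)\in X_0\times\dots\times X_d$, let $P(\sigma)$ be the orthogonal projector whose kernel is the direction space of $\sigma$. If the neighborhoods are small enough, every such tuple is affinely independent, $P(\sigma)$ is continuous, and $\|P(\sigma)-(I_n-\Pi_{V_{k+1}})\|\le1/4$.

Sweep $P(\sigma)$ twice in the next period. All entries of $\sigma$ produce the same output and start from the state $z_k$. They therefore reach a common state $Z(\sigma)$, which is continuous in $\sigma$. By Lemma~\ref{lem:proj}, some fiber $Z^{-1}(z_{k+1})$ has a projection $S_{k+1}$ with
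\[
\dim S_{k+1}\ge D-\frac{m}{d+1}\ge D-\frac{4m}{n}.
\]
Each point of $S_{k+1}$ is an entry of a tuple $\sigma$ in this fiber. Extending its history by the sweeps of $P(\sigma)$ proves (c), and completes the induction.

Since $\dim S_{2q}>0$, this set contains two different parameters. Continue both of their histories by sweeps of $I_n$ of length $T/4$. It remains to check PE. By (b) and (c), the projectors of consecutive periods satisfy
\[
P_i+P_{i+1}\ge2I_n-\Pi_{V_i}-\Pi_{V_{i+1}}-\tfrac12I_n\ge\tfrac12I_n ,
\]
and the last bound is immediate if one of them is $I_n$. A window of length $T$ contains three consecutive complete sweeps, two of which belong to consecutive periods. By \eqref{eq:sweep}, its Gram matrix is at least $\frac{T}{8n}\cdot\frac12I_n\ge\mu I_n$. \qed

\subsection{Proof of Theorem~\ref{th:small}}

Let $d=\lceil n/4\rceil$ and $\beta=d-n/4$. If $\beta=3/4$, then $n\ge5$ and $d\ge2$. Otherwise $\beta\le1/2$. In both cases $d\ge2\beta^2$, so
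\begin{equation}\label{eq:count}
d(n-2d+1)=\frac{n^2}{8}+d-2\beta^2>m .
\end{equation}
Let $t_k=kT/3$. At each $t_k$ we maintain $d+1$ affinely independent values of $\theta(t_k)$, with direction space $V_k$. Each has a history leading to a common state $z_k$, and none equals the common estimate. Such values exist at $t_0=0$.

During the first half of $[t_k,t_{k+1}]$, sweep $I_n-\Pi_{V_k}$. The $d+1$ histories still share their state. Among the $d+1$ vectors choose $d$ linearly independent ones, $\theta^1,\dots,\theta^d$, and choose vectors $f_i$ with $f_i^\top\theta^j=1$ for $i=j$ and $0$ otherwise. Let $W$ be a small closed ball about the origin of $V_k^\perp$. For $w=(w_1,\dots,w_d)\in W^d$, apply during the second half the pulse of
\[
X(w)=\log\Bigl(I_n+\sum_{i=1}^dw_if_i^\top\Bigr).
\]
It sends $\theta^i$ to $\theta^i+w_i$. We take $W$ so small that the logarithm is defined by its power series and $\|X(w)\|\le2^{-k-1}\varepsilon'$, where $\varepsilon'>0$ is fixed below.

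The final state is a continuous function of $w$, common to all histories. By Lemma~\ref{lem:proj} and \eqref{eq:count}, the fiber over some state $z_{k+1}$ has a projection $K$, say on the $i$th factor, with
\[
\dim K\ge n-d-\frac md>d-1 .
\]
Every point of $\theta^i+K$ is reached by a history that extends the history of $\theta^i$ and leads to $z_{k+1}$. By Lemma~\ref{lem:dim}, the set $\theta^i+K$ is not contained in the union of a point and an affine subspace of dimension $d-1$. It therefore contains $d+1$ affinely independent points different from the estimate at $t_{k+1}$. Select these points, with one such history for each. Their direction space $V_{k+1}$ is orthogonal to $V_k$, and the induction continues.

All histories selected at $t_{k+1}$ extend a single history selected at $t_k$. These distinguished histories are nested. They define one trajectory on $[0,\infty)$ with $\hat\theta(t_k)\ne\theta(t_k)$ for all $k$.

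By \eqref{eq:pulse}, this trajectory has $\int_0^\infty\|A\|\,dt\le\varepsilon'$ and $\|A\|\le6\varepsilon'/T$. Hence $\|\Phi(s,t)-I_n\|\le e^{\varepsilon'}-1$. Every window contains two consecutive complete periods, whose projectors sum to at least $I_n$. By \eqref{eq:sweep}, every unit vector $v$ satisfies
\[
\Bigl(\int_t^{t+T}\bigl(\varphi(s)^\top\Phi(s,t)v\bigr)^2ds\Bigr)^{1/2}\ge\sqrt{\frac{T}{12n}}-(e^{\varepsilon'}-1)\sqrt T .
\]
Choose $\varepsilon'\le\min\{\varepsilon,\alpha T/6\}$ so small that the right side is at least $\sqrt{T/(16n)}$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

It suffices to prove the following claim for every continuous estimator of the stated order: there are a pair in $\C(27n^{3/2}/T,\mu)$, a unit vector $\theta(0)$ and times $\tau_l\to\infty$ with
\begin{equation}\label{eq:claim}
|\theta(\tau_l)|=1,\qquad|\hat\theta(\tau_l)-\theta(\tau_l)|\ge1/\sqrt2 .
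\end{equation}
Indeed, apply the claim to the estimator that passes $(A+I_n/T,\varphi,e^{t/T}y)$ to the given one and multiplies its estimate by $e^{-t/T}$. Replacing $A$ by $A+I_n/T$ multiplies $\theta$ by $e^{t/T}$, keeps $\|A\|\le\alpha$, and can only increase the Gramian in \eqref{eq:uco}.

Let $d=\lfloor(n+1)/2\rfloor$, so that $2\le d<n$ and $(d-1)(n-d)=\lfloor(n-1)^2/4\rfloor>m$. Put
\[
h=\frac{T}{d+2}\ge\frac{3T}{4n},\qquad t_k=kh,\qquad E=\operatorname{span}\{b_1,\dots,b_d\}.
\]
Let $P$ be the orthogonal projector onto $E^\perp+\operatorname{span}\{b_1+\dots+b_d\}$.

\medskip\noindent\emph{Step 1: Renewing the simplex.}
At time $t_k$ we maintain $d$ histories, ending at $\theta(t_k)=b_1,\dots,b_d$, with a common estimator state. This holds trivially for $k=0$. At most one of these vertices is \emph{marked}, according to a rule given in Step~2. Divide $[t_k,t_{k+1}]$ into five equal slots.

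In the first slot, sweep $P$. Since $Pb_1=\dots=Pb_d$, the state remains common.

Let $\mathcal L$ be the space of matrices that have range in $E^\perp$, vanish on $E^\perp$, and vanish on the marked vertex if there is one. Its dimension is at least $(d-1)(n-d)>m$. Every $L\in\mathcal L$ satisfies $L^2=0$, so $e^L=I_n+L$. A pulse of $L$ in the second slot leads to a state $Z(L)$ that is continuous in $L$ and common to all histories. By Lemma~\ref{lem:bu}, there is $L\in\mathcal L$ with
\[
Z(L)=Z(-L),\qquad\max_{i\le d}|Lb_i|=\tfrac12 .
\]
Choose $j$ attaining the maximum, and put $w=2Lb_j$. Then $b_j$ is unmarked, $w$ is a unit vector in $E^\perp$, and $\|L\|\le\sqrt d/2$.

Since $d<n$, there is a rotation $Q$ with
\[
Qb_i=b_{i-1}\quad(2\le i\le d),\qquad Qw=b_d .
\]
Necessarily $Qb_1\in E^\perp$. Write $Q=e^\Omega$ with $\Omega$ skew-symmetric and $\|\Omega\|\le\pi$.

We now form $d$ new histories. Each of $b_2,\dots,b_d$ has an \emph{ordinary successor}, which uses the pulse $-L$ in the second slot. The vertex $b_j$ also has a \emph{twin successor}, which uses the pulse $L$ there. In the last three slots, all successors use the pulses $L$, $-b_jw^\top$ and $\Omega$, in this order. They have the same state after the second slot and receive the same signals afterwards, so they share their state at $t_{k+1}$.

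The transition matrix over the step is
\begin{equation}\label{eq:G}
G=Q\,(I_n-b_jw^\top)(I_n+2\epsilon L),
\end{equation}
with $\epsilon=0$ for an ordinary successor and $\epsilon=1$ for the twin. The ordinary successor of $b_i$ ends at $b_{i-1}$. The twin ends at $Q(I_n-b_jw^\top)(b_j+w)=Qw=b_d$. The new histories therefore end at $b_1,\dots,b_d$, as required.

\medskip\noindent\emph{Step 2: A trajectory that the estimator misses.}
Whenever $d$ divides $k$, mark a vertex nearest to the common estimate $\hat\theta(t_k)$. The vertices are at mutual distance $\sqrt2$, so all the others are at distance at least $1/\sqrt2$ from the estimate. A mark passes to the ordinary successor. A marked vertex has no twin, and $b_1$ has no ordinary successor. Thus the marked line dies out within $d$ steps, before the next mark is placed.

The histories form an infinite forest with $d$ nodes at each level. By K\"onig's lemma it has an infinite branch. This branch defines a trajectory on $[0,\infty)$ with $\theta(t_k)=b_{c_k}$ for some indices $c_k\le d$. It contains no marked vertex, so \eqref{eq:claim} holds with $\tau_l=t_{ld}$.

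All pulse matrices have norm at most $\max\{\sqrt d/2,\pi\}\le2\sqrt n$. By \eqref{eq:pulse},
\[
\|A\|\le20\sqrt n/h\le27n^{3/2}/T .
\]

\medskip\noindent\emph{Step 3: Uniform observability along the branch.}
Let $v$ be any solution of $\dot v=A(t)v$ for the coefficients of this branch. Put $v_k=v(t_k)$ and $\eta_k=|Pv_k|$. Then
\begin{equation}\label{eq:eta}
|\Pi_{E^\perp}v_k|\le\eta_k,\qquad\Bigl|\sum_{i\le d}b_i^\top v_k\Bigr|\le\sqrt d\,\eta_k .
\end{equation}
Fix $i\le d$ with $i\ne c_k$, and let $Q,j,w,L,\epsilon$ be the data of step $k$. By \eqref{eq:G},
\[
(Qb_i)^\top v_{k+1}=
\begin{cases}
b_i^\top v_k, & i\ne j,\\
b_i^\top v_k-w^\top(v_k+2\epsilon Lv_k), & i=j .
\end{cases}
\]
The branch can follow the twin only if $c_k=j$. In the second case $j=i\ne c_k$, so $\epsilon=0$. In both cases \eqref{eq:eta} gives $|b_i^\top v_k|\le\eta_k+|(Qb_i)^\top v_{k+1}|$. Therefore
\[
|b_i^\top v_k|\le\eta_k+|b_{i-1}^\top v_{k+1}|\quad\text{if }i\ge2,\qquad
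|b_i^\top v_k|\le\eta_k+\eta_{k+1}\quad\text{if }i=1 .
\]
Since $c_{k+1}\in\{c_k-1,d\}$, we have $i-1\ne c_{k+1}$, and the inequality can be iterated. With $\Sigma=\eta_k+\dots+\eta_{k+d}$, it yields
\[
|b_i^\top v_k|\le\Sigma\qquad(i\le d,\ i\ne c_k).
\]
By \eqref{eq:eta}, the coordinate $c_k$ of $v_k$ has modulus at most $(\sqrt d+d-1)\Sigma$, and the other coordinates together have norm at most $\sqrt d\,\Sigma$. Hence $|v_k|\le2d\Sigma$, and
\begin{equation}\label{eq:obs}
|v_k|^2\le4d^2(d+1)\sum_{l=0}^d\eta_{k+l}^2\le4n^3\sum_{l=0}^d\eta_{k+l}^2 .
\end{equation}

Finally, let $t\ge0$ and let $t_k$ be the first grid point with $t_k\ge t$. The transition matrix from $t$ to $t_k$ is a rotation times $(I_n-s_1b_jw^\top)(I_n+s_2L)$, with $|s_1|\le1$, $|s_2|\le2$ and the data of the preceding step. Its inverse has norm at most $2(1+\sqrt d)$, so $|v(t)|\le4\sqrt n\,|v_k|$. The window $[t,t+T]$ contains the steps $k,\dots,k+d$. By \eqref{eq:sweep} and \eqref{eq:obs},
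\[
\int_t^{t+T}(\varphi^\top v)^2ds\ge\frac{h}{10n}\sum_{l=0}^d\eta_{k+l}^2\ge\frac{h}{640n^5}|v(t)|^2\ge\frac{T}{1000n^6}|v(t)|^2 .
\]
This proves \eqref{eq:uco} and the claim. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

The solution of the first equation in \eqref{eq:filter} is
\[
M(t)=\int_0^te^{-\lambda(t-s)}\Phi(s,t)^\top\varphi(s)\varphi(s)^\top\Phi(s,t)\,ds .
\]
Since $\|\Phi(s,t)\|\le e^{\alpha|t-s|}$, we have $\|M\|\le T$. For $t\ge T$, condition \eqref{eq:uco} on $[t-T,t]$ gives $M(t)\ge\mu e^{-\lambda T-2\alpha T}I_n=\mu_*I_n$, so $M_*=M$. The vector $R=H-M\theta$ satisfies $R(0)=0$ and
\[
\dot R=-(\lambda I_n+A^\top)R+\varphi\delta_2-M\delta_1 .
\]
As $\lambda-\alpha\ge1/T$, it follows that $|R|\le T(T\|\delta_1\|_\infty+\|\delta_2\|_\infty)$. Now use $\hat\theta-\theta=M^{-1}R$. \qed

\subsection{Proof of Corollary~\ref{cor:mrac}}

The closed loop, with state $(x,z)$ and inputs $\varphi$ and $y=\varphi^\top\theta$, is a continuous estimator \eqref{eq:ode} of order $m+\nu$. Suppose that $m+\nu\le n^2/(16q)$. Theorem~\ref{th:const} gives parameters $\theta\ne\theta'$ with the same $z(qT)$ and the same regressor afterwards. Both trajectories have $x=x_m$ on $[qT,\infty)$. By uniqueness for the controller equation, they have the same $z$ and $u$ there. Subtracting the two copies of \eqref{eq:mrac} gives $\varphi^\top(\theta-\theta')=0$ on $[qT,\infty)$, which contradicts PE. \qed

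\subsection{Proof of Theorem~\ref{th:track}}

Given a controller, define an estimator for \eqref{eq:sys}, whose output we now write as $y_0=\varphi^\top\theta$, by
\[
\dot z=f(t,z,A,\varphi,\varphi^\top\xi+y_0),\qquad
\dot\xi=A\xi+g(t,z,A,\varphi,\varphi^\top\xi+y_0),\qquad
\hat\theta=x_m-\xi ,
\]
with $\xi(0)=0$. The substitution $x=\xi+\theta$ identifies its solutions with those of the closed loop. It is therefore a continuous estimator of order $m+n$, and $\theta-\hat\theta=x-x_m$. Theorems~\ref{th:small} and~\ref{th:main} give the first two statements.

For the third, add $Mu$ to the equation for $H$ in \eqref{eq:filter}, and put $\hat x=M_*^{-1}H$. The computation in Proposition~\ref{prop:upper} shows that $H=Mx$ for every input, so $\hat x=x$ for $t\ge T$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,T]$ and one on $[2T,\infty)$. Set
\[
u=\chi(t)\Bigl[\dot x_m-A\hat x-\frac\pi T\bigl(\fxt{\hat x-x_m}{1/2}+\fxt{\hat x-x_m}{3/2}\bigr)\Bigr].
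\]
The resulting equation for $x$ is one-sided Lipschitz, so the closed-loop solution is unique and complete in forward time. For $t\ge2T$, each component $e_i$ of $x-x_m$ satisfies
\[
\dot e_i=-\frac\pi T\bigl(\fxt{e_i}{1/2}+\fxt{e_i}{3/2}\bigr).
\]
Since $\int_0^\infty(s^{1/2}+s^{3/2})^{-1}ds=\pi$, every component vanishes from time $3T$ onward. \qed

\end{document}
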